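# A Short Proof of Set-Valued Lagrange Duality in Linear Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamel, Heyde, Löhne, Tammer and Winkler showed that a finite-dimensional linear vector optimization problem and its set-valued Lagrange dual have the same efficient values, for every right-hand side $b$ and every nonzero closed convex pointed ordering cone. We give a short proof of their complete duality theorem. It uses one separation of a compact convex set from a finitely generated cone, followed by an explicit formula for the multiplier matrix.

*Keywords:* Linear vector optimization, set-valued Lagrange duality, theorem of the alternative

*Mathematics Subject Classification:* 90C29, 90C46, 90C05

## 1. Introduction

The duality theorem for scalar linear programs has a short proof by a single theorem of the alternative. It is natural to ask for a proof of the same kind when the cost function takes its values in an ordered vector space.

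In that setting, the choice of the dual problem was itself an obstacle. The classical dual of Isermann [6] maximizes $U^Tb$ over a set of matrices $U$, so it loses all information when $b=0$; see also Brumelle [3] and Jahn [7]. Hamel, Heyde, Löhne, Tammer and Winkler [4] took as dual cost the whole set of efficient values of the Lagrangean. For this dual they proved strong duality without restriction on $b$, and they determined when efficient values exist [4, Theorem 3.14]. Their central step is a decomposition of the image space into three sets [4, Theorem 3.7].

The proof in [4] has separate arguments for primal efficient values, for points lying outside $C(\mathcal X)+K$ (in the notation of Section 2), and for infeasible problems. It draws on recession cones, an existence theorem for efficient points, a two-part strict separation lemma, scalar duality and Farkas' lemma. For $b=0$ it also needs an auxiliary linear program, which is found by a linear dependence argument [4, Lemma 3.9].

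The closest later work known to us is that of Boţ, Grad and Wanka [2], who prove the analogous theorem for a different, vector-valued dual. They use two lemmas from [4], scalar duality and Farkas' lemma. Their converse duality proof also needs the closedness of $C(\mathcal X)+K$, a second separation, and a combination of the two resulting functionals. For comparisons of these duals see [1, Section 5.5], and for a duality theory of weakly efficient points see [5].

In this note we prove both theorems of [4] under their original assumptions. Two observations shorten the argument. First, if one separates in the product of the image space and the constraint space, the weight vector and the scalar multiplier appear together, and one separation covers all three situations above (Lemma 3.4). Second, when $b=0$, it suffices to move the scalar multiplier until a nontrivial dual constraint becomes active (Lemma 3.5). None of the tools just listed is invoked, apart from elementary separation.

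Several ingredients are not ours. Lemma 2.1 is the familiar compact version of Motzkin's transposition theorem [8]. The inequalities in Lemma 3.4 are the constraints of Jahn's Lagrange-type dual [7], as written in [2]. From [4] we keep the plan of deducing duality from the decomposition, the shift of a point along a direction in $K$, and the determination of $U$ by two linear equations at a base point which is zero or a unit vector. All of these steps are proved below.

## 2. Basic notation and results

### 2.1. Basic notation

Inequalities between vectors are componentwise, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. For a convex cone $K\subset\mathbb R^p$ which is pointed, i.e. $K\cap -K=\{0\}$, we put

$$K_0:=K\setminus\{0\},\qquad K^{\#}:=\{\gamma\in\mathbb R^p:\ \gamma^Tk>0\ \text{ for all } k\in K_0\}.$$

Pointedness gives $K_0+K_0\subset K_0$. The efficient points of a possibly empty set $M\subset\mathbb R^p$, for minimization and for maximization, are

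$$\operatorname{Eff}[M;K]:=M\setminus(M+K_0),\qquad \operatorname{Eff}[M;-K]:=M\setminus(M-K_0).$$

Thus, if $\gamma\in K^{\#}$, every minimizer of $y\mapsto\gamma^Ty$ over $M$ belongs to $\operatorname{Eff}[M;K]$.

We use only the following facts of finite-dimensional convexity [9, Theorem 19.1, Theorem 17.2, Corollary 11.4.2].

- **(F1)** The nonnegative combinations of finitely many vectors form a closed set.
- **(F2)** The convex hull of a compact set is compact.
- **(F3)** If $Q$ and $B$ are disjoint nonempty closed convex sets and $B$ is compact, then $\inf_{q\in Q}w^Tq>\max_{z\in B}w^Tz$ for some vector $w$.

### 2.2. Linear vector optimization

The standing assumptions are those of [4]:

- $m,n,p$ are positive integers, $C\in\mathbb R^{p\times n}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$;
- $K\subset\mathbb R^p$ is a closed convex pointed cone and $K\neq\{0\}$.

The cone need not be polyhedral and may have empty interior. The primal problem is to find

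$$\operatorname{Eff}[C(\mathcal X);K],\qquad\text{where }\ \mathcal X:=\{x\in\mathbb R^n_+:\ Ax=b\}.\tag{P}$$

We write $(A,b)\ne0$ if at least one of $A$ and $b$ is nonzero.

### 2.3. Separation lemma

**Lemma 2.1.** *Let $F\subset\mathbb R^d$ be finite and let $S\subset\mathbb R^d$ be nonempty and compact. Suppose that a finite sum*

$$\sum_i\alpha_if_i+\sum_j\beta_js_j\qquad(f_i\in F,\ s_j\in S,\ \alpha_i,\beta_j\ge0)$$

*can be zero only if all $\beta_j$ are zero. Then there is $w\in\mathbb R^d$ with $w^Tf\ge0$ for all $f\in F$ and $w^Ts>0$ for all $s\in S$.*

**Proof.** Let $Q$ be the cone of nonnegative combinations of $F$, and let $B:=-\operatorname{conv}S$. These sets are disjoint by hypothesis, $Q$ is closed by (F1), and $B$ is compact by (F2). Take $w$ from (F3). The infimum of $w^Tq$ over the cone $Q$ is finite, hence zero. So $w^Tq\ge0$ on $Q$ and $w^Tz<0$ on $B$. □

## 3. Lagrange duality in linear vector optimization

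### 3.1. Definitions and basic results

For $x\in\mathbb R^n_+$ and $U\in\mathbb R^{m\times p}$, define as in [4]

$$L(x,U):=Cx+U^T(b-Ax),\qquad G(U):=\operatorname{Eff}[L(\mathbb R^n_+,U);K].$$

With $G(\mathcal U):=\bigcup_{U\in\mathcal U}G(U)$, the dual problem is to find

$$\operatorname{Eff}[G(\mathcal U);-K],\qquad\text{where }\ \mathcal U:=\{U:\ (C-U^TA)\mathbb R^n_+\cap-K_0=\emptyset\}.\tag{D}$$

We shall use the following condition, which says that there is no direction of unlimited improvement:

$$\text{there is no } d\in\mathbb R^n_+ \text{ with } Ad=0 \text{ and } Cd\in-K_0.\tag{R}$$

**Proposition 3.1.** *We have $G(U)\ne\emptyset$ if and only if $U\in\mathcal U$. Condition* (R) *holds if $\mathcal U\neq\emptyset$, and it holds if $\operatorname{Eff}[C(\mathcal X);K]\ne\emptyset$.*

**Proof.** If $U\in\mathcal U$, then $L(0,U)\in G(U)$. Otherwise $(C-U^TA)d\in-K_0$ for some $d\ge0$. Then $L(x+d,U)\in L(x,U)-K_0$ for all $x\ge0$, so $G(U)=\emptyset$.

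Suppose $d$ violates (R). Then $(C-U^TA)d=Cd\in-K_0$ for every $U$, so $\mathcal U=\emptyset$. Also, each $x\in\mathcal X$ is improved by $x+d\in\mathcal X$, so $\operatorname{Eff}[C(\mathcal X);K]=\emptyset$. □

### 3.2. Weak duality

**Theorem 3.2** ([4, Theorem 3.4]). *We have*

$$G(\mathcal U)\cap(C(\mathcal X)+K_0)=\emptyset,\qquad\text{equivalently}\qquad C(\mathcal X)\cap(G(\mathcal U)-K_0)=\emptyset.\tag{1}$$

**Proof.** Since $L(x,U)=Cx$ for $x\in\mathcal X$, we have $C(\mathcal X)\subset L(\mathbb R^n_+,U)$. By definition, $G(U)$ does not meet $L(\mathbb R^n_+,U)+K_0$. □

### 3.3. Strong duality

The next theorem contains [4, Theorem 3.7]. The hypotheses there are $A\neq0$ and $\operatorname{Eff}[C(\mathcal X);K]\ne\emptyset$, and they imply ours by Proposition 3.1. Here $\mathcal X$ may be empty.

**Theorem 3.3.** *If* (R) *holds and $(A,b)\ne0$, then*

$$\mathbb R^p=(C(\mathcal X)+K_0)\ \cup\ (G(\mathcal U)-K_0)\ \cup\ (C(\mathcal X)\cap G(\mathcal U)),\tag{2}$$

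*and the three sets are pairwise disjoint.*

The proof rests on two lemmas. The first produces a scalar multiplier, and the second turns it into a matrix.

**Lemma 3.4.** *Assume* (R) *and let $y\notin C(\mathcal X)+K_0$. Then there are $\gamma\in K^{\#}$ and $v\in\mathbb R^m$ with*

$$A^Tv\le C^T\gamma,\qquad \gamma^Ty\le v^Tb,$$

*and the second inequality is strict if $y\notin C(\mathcal X)$.*

**Proof.** We work in $\mathbb R^p\times\mathbb R^m$. Put the vectors $(Ce_j,-Ae_j)$, $j=1,\dots,n$, into $F$. Put the vectors $(k,0)$ with $k\in K$, $\|k\|=1$, into $S$. Add the vector $(-y,b)$ to $F$ if $y\in C(\mathcal X)$, and to $S$ otherwise. The assertion is then the conclusion of Lemma 2.1 with $w=(\gamma,v)$, so it remains to check the hypothesis of that lemma.

A vanishing nonnegative combination of our vectors reads

$$Cx+k=ty,\qquad Ax=tb,$$

where $x\ge0$, $t\ge0$, and $k$ is a nonnegative combination of unit vectors in $K$.

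- If $t=0$, then $k=0$ by (R).
- If $t>0$, then $x/t\in\mathcal X$ and $y=C(x/t)+k/t$. The assumption on $y$ forces $k=0$. Hence $y\in C(\mathcal X)$, and $(-y,b)$ was put into $F$.

Since $K$ is pointed, $k=0$ means that all the unit vectors have coefficient zero. So in both cases all coefficients belonging to $S$ vanish. □

**Lemma 3.5.** *Assume $(A,b)\neq0$. If $\gamma\in K^{\#}$, $v\in\mathbb R^m$ and $y\in\mathbb R^p$ satisfy*

$$A^Tv\le C^T\gamma,\qquad\gamma^Ty=v^Tb,\tag{3}$$

*then $y\in G(\mathcal U)$.*

**Proof.** We first arrange, keeping (3), that some $\bar x\ge0$ satisfies

$$\gamma^TC\bar x=v^TA\bar x,\qquad r:=b-A\bar x\ne0.\tag{4}$$

If $b\ne0$, take $\bar x=0$. If $b=0$, choose a nonzero column $a$ of $A$ and replace $v$ by $v+\tau a$, where $\tau\ge0$ is the largest number for which $A^T(v+\tau a)\le C^T\gamma$. This number exists because $A^Ta$ has the positive entry $a^Ta$. The equation in (3) is unaffected, since $b=0$. By maximality of $\tau$, the $j$-th inequality is now an equation for some $j$ with $a^TAe_j>0$. Take $\bar x=e_j$.

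Put $z:=y-C\bar x$. By (3) and (4), $\gamma^Tz=v^Tr$. As $\gamma\neq0$ and $r\ne0$, we can define

$$U:=\frac{v\gamma^T}{\gamma^T\gamma}+\frac{rz^T}{r^Tr}-\frac{(v^Tr)\,r\gamma^T}{(r^Tr)(\gamma^T\gamma)}.$$

Multiplying out gives $U^Tr=z$ and $U\gamma=v$. The first identity says that $L(\bar x,U)=y$. The second gives

$$\gamma^TL(x,U)=v^Tb+(C^T\gamma-A^Tv)^Tx\ \ge\ \gamma^Ty\qquad\text{for all }x\ge0.$$

Thus $y$ minimizes $\gamma^T(\cdot)$ over $L(\mathbb R^n_+,U)$. Hence $y\in G(U)$, and $U\in\mathcal U$ by Proposition 3.1. □

**Proof of Theorem 3.3.** Disjointness follows from (1) and $K_0+K_0\subset K_0$. Let $y\notin C(\mathcal X)+K_0$ and take $\gamma,v$ from Lemma 3.4. Fix $k\in K_0$ and put

$$\delta:=\frac{v^Tb-\gamma^Ty}{\gamma^Tk}\ge0.$$

Lemma 3.5 gives $y+\delta k\in G(\mathcal U)$. If $y\notin C(\mathcal X)$, then $\delta>0$, so $y\in G(\mathcal U)-K_0$. If $y\in C(\mathcal X)$, then $\delta=0$ by (1), so $y\in C(\mathcal X)\cap G(\mathcal U)$. □

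We come to the main theorem.

**Theorem 3.6** ([4, Theorem 3.14]). *Under the standing assumptions,*

$$\operatorname{Eff}[C(\mathcal X);K]=\operatorname{Eff}[G(\mathcal U);-K]=C(\mathcal X)\cap G(\mathcal U).\tag{5}$$

*Moreover:*

(i) *If $\mathcal X\ne\emptyset$, then $\operatorname{Eff}[C(\mathcal X);K]$ is empty exactly when $\mathcal U$ is empty.*

(ii) *If $\mathcal U\ne\emptyset$, then $\operatorname{Eff}[G(\mathcal U);-K]$ is empty exactly when $\mathcal X$ is empty.*

**Proof.** By (1), $C(\mathcal X)\cap G(\mathcal U)$ is contained in both efficient sets. Conversely, let $y$ belong to either of them.

If $A=0$ and $b=0$, then $G(U)=\operatorname{Eff}[C(\mathcal X);K]$ for every $U$, so $y\in C(\mathcal X)\cap G(\mathcal U)$. Otherwise Theorem 3.3 applies, since (R) holds by Proposition 3.1. Efficiency excludes $y$ from one of the first two sets in (2), and (1) excludes it from the other. So $y$ lies in the third set. This proves (5).

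Statements (i) and (ii) follow once we show that the set in (5) is nonempty if and only if both $\mathcal X$ and $\mathcal U$ are nonempty. Necessity is clear from the right-hand side of (5).

For sufficiency, note that (R) holds and $G(\mathcal U)\ne\emptyset$ by Proposition 3.1. By (1), Lemma 3.4 applies to any $y\in G(\mathcal U)$, and it gives $\gamma\in K^{\#}$ and $v$ with $A^Tv\le C^T\gamma$. The nonempty set $\{\gamma^TCx:x\in\mathcal X\}$ is therefore bounded below by $v^Tb$. It is closed by (F1), because it consists of those $\alpha$ for which $(\alpha,b)$ is a nonnegative combination of the vectors $(\gamma^TCe_j,Ae_j)$. So $\gamma^T(\cdot)$ attains its minimum over $C(\mathcal X)$, and a minimizer is efficient. □

**Remark 3.7.** Let $H$ be the set of all $y$ which satisfy (3) for some $\gamma\in K^{\#}$ and $v\in\mathbb R^m$. The substitution $v=U\gamma$ shows that $H$ is the set of values of the vector-valued dual in [2]. It is shown there that $G(\mathcal U)\subset H$, and noted that the inclusion can be strict [2, Theorem 8 and Remark 4]. By Lemma 3.5, strict inclusion is possible only if $A=0$ and $b=0$. In every other case the two duals have exactly the same values.

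## 4. Examples

### 4.1. A homogeneous constraint

Let $K=\mathbb R^2_+$, let $C$ be the $2\times2$ identity matrix, and let $A=(1,1)$ and $b=0$. Then $\mathcal X=\{0\}$. The data $y=(1,-1)^T$, $\gamma=(1,1)^T$, $v=0$ satisfy (3).

The multiplier $v=0$ cannot be used as it stands. Indeed, $U\gamma=0$ gives $\gamma^TL(x,U)=x_1+x_2$, so $L(x,U)=y$ would force $x=0$, whereas $L(0,U)=0$. The first step in the proof of Lemma 3.5 moves $v$ to $1$ and allows $\bar x=e_1$. The formula then yields $U=(0,1)$ and $L(x,U)=(x_1,-x_1)^T$, so that $y\in G(U)$.

The three sets in (2) are $K_0$, $\mathbb R^2\setminus K$ and $\{0\}$.

### 4.2. Brumelle's example

Following [3] and [4, Section 4.2], let $K=\mathbb R^2_+$, $C=(1,-1)^T$, $A=0$ and $b=0$. Here $C(\mathcal X)$, $G(\mathcal U)$ and both efficient sets equal the ray $\mathbb R_+(1,-1)^T$, in agreement with Theorem 3.6.

Condition (R) holds, and the point $y=(-1,1)^T$ satisfies (3) with $\gamma=(1,1)^T$ and $v=0$. But $y$ is not on the ray, and it lies in none of the three sets in (2). So the assumption $(A,b)\ne0$ cannot be dropped from Theorem 3.3 or Lemma 3.5.
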